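# Circumradius of the copositive cone and of some related convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the circumcenter and the circumradius of the cone of copositive matrices of every order $n\ge2$, answering a question of Henrion and Seeger. In dual terms, the completely positive cone has inradius $\sqrt{2/(n(n+2+2\sqrt2))}$. For copositivity relative to a solid convex cone, we bound the corresponding inradius from both sides with optimal constants. We compute it exactly for elliptic cones, and within a factor of two for irreducible symmetric cones.

## 1 Introduction

Henrion and Seeger [6] compute the optimal inner and outer balls of many convex cones and collect the results in their Table 2. For cones of matrices, their principal tool is Theorem 3.3 of [6], which reduces a spectral cone to a cone of vectors. The copositive cone is not spectral. They obtain its inner ball separately and leave its outer ball as an open problem. They also ask about copositivity relative to an arbitrary set. This note solves the first problem, makes progress on the second, and fills in the four unknown entries of their table.

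Throughout, $X$ is a Euclidean space with closed unit ball $B_X$, and $K^+$ is the dual of a cone $K$. We write $\Xi(X)$ for the set of closed convex cones other than $\{0\}$ and $X$. Such a cone is *solid* if it has interior points, and *pointed* if it contains no line.

**Definition 1.1.** *Let $K\in\Xi(X)$. If $K$ is solid, its* inradius *$\rho(K)$ is the largest $r$ such that $x+rB_X\subset K$ for some unit vector $x$. If $K$ is pointed, its* circumradius *$\mu(K)$ is the least $s$ such that $K\subset{\rm cl}[\mathbb R_+(w+sB_X)]$ for some unit vector $w$. The optimal $x$ and $w$ are the* incenter *$\pi_{\rm inc}(K)$ and the* circumcenter *$\pi_{\rm circ}(K)$.*

Both centers are unique. By [6, Theorem 1.4], every pointed $K\in\Xi(X)$ satisfies
$$\mu(K)=\sqrt{1-\rho(K^+)^2},\qquad \pi_{\rm circ}(K)=\pi_{\rm inc}(K^+).\tag{1}$$

Let $n\ge2$. The space $\mathcal S_n$ of symmetric matrices carries the inner product $\langle A,B\rangle={\rm tr}(AB)$, and all matrix norms below are Frobenius norms. The copositive cone is
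$$\mathcal C_n=\{A\in\mathcal S_n: x^TAx\ge0\text{ for all }x\in\mathbb R^n_+\},$$
and $\mathcal D_n=\mathcal C_n^+$ is the completely positive cone. Let $\mathbf 1$ be the vector of ones and $J=\mathbf 1\mathbf 1^T$. For $i<j$, put
$$E_{ij}=e_ie_j^T+e_je_i^T,\qquad L_{ij}=(e_i-e_j)(e_i-e_j)^T.$$
Our main result is the following.

**Theorem 1.2.** *Let $\mathcal K\subset\mathcal C_n$ be a closed convex cone containing all the matrices $E_{ij}$ and $L_{ij}$, for instance $\mathcal K=\mathcal C_n$. Let $Z_n=I+J/\sqrt2$. Then*
$$\pi_{\rm circ}(\mathcal K)=\pi_{\rm inc}(\mathcal K^+)=Z_n/\|Z_n\|.$$
*Furthermore,*
$$\rho(\mathcal K^+)=\sqrt{\frac{2}{n(n+2+2\sqrt2)}},\qquad \mu(\mathcal K)=\sqrt{1-\frac{2}{n(n+2+2\sqrt2)}}.$$

One may take for $\mathcal K$ the sums of a positive semidefinite matrix and a nonnegative matrix. Hence the doubly nonnegative cone has the same optimal inner ball as $\mathcal D_n$, although it is strictly larger for $n\ge5$.

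For comparison, the inclusion of $\mathcal D_n$ in the nonnegative matrices gives $\rho(\mathcal D_n)=O(1/n)$. Kaykobad [11] proved that nonnegative diagonally dominant symmetric matrices are completely positive. Applied to the unit ball around $2nI+J$, this gives a lower bound of order $n^{-3/2}$ only. Work subsequent to [6] treats extremal properties of the two radii [7], circumcenters of polyhedral cones [13], the maximal angle of $\mathcal C_n$ [4], and volumes of sections of $\mathcal C_n$ and $\mathcal D_n$ [12]. We have found no earlier determination of $\mu(\mathcal C_n)$. The closest analogue of Theorem 1.2 is the largest ball of separable quantum states, due to Gurvits and Barnum [5].

We shall use a standard duality argument, in which the norm is bounded on a cone by a linear function (cf. [3]). Call $b\in X$ *admissible* for $K$ if
$$\|a\|\le\langle a,b\rangle\quad\text{for all }a\in K.$$
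It suffices to check this on generators of $K$. An element $a\in K$ with $\|a\|=\langle a,b\rangle$ is a *contact element* of $b$. Call $b\neq0$ *balanced* for $K$ if it is a finite sum of its contact elements.

**Lemma 1.3.** *Let $K\in\Xi(X)$ be pointed.*

*(a) If $b$ is admissible, then $\rho(K^+)\ge1/\|b\|$.*

*(b) If $b$ is balanced, then $\rho(K^+)\le1/\|b\|$.*

*(c) If $b$ has both properties, then $\pi_{\rm inc}(K^+)=b/\|b\|$.*

*Proof.* Admissibility is equivalent to $b+B_X\subset K^+$. This gives (a), and shows that $b^*=\pi_{\rm inc}(K^+)/\rho(K^+)$ is admissible. If $b=\sum a_i$ with contact elements $a_i$, then
$$\|b\|\,\|b^*\|\ge\sum\langle a_i,b^*\rangle\ge\sum\|a_i\|=\sum\langle a_i,b\rangle=\|b\|^2.$$
This proves (b). Part (c) follows from the uniqueness of the incenter. $\square$

## 2 Cones of copositive matrices

### 2.1 Truncated matrices

The *truncation* of $A\in\mathcal C_n$ is the matrix $A'$ with entries $a'_{ij}=\min\{a_{ij},\sqrt{a_{ii}a_{jj}}\}$. It has the same diagonal as $A$, so
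$$A=A'+\sum_{i<j}\nu_{ij}E_{ij},\qquad \nu_{ij}\ge0,\qquad 2\sum_{i<j}\nu_{ij}=\mathbf 1^TA\mathbf 1-\mathbf 1^TA'\mathbf 1.\tag{2}$$
The fact that truncation preserves copositivity goes back to Hoffman and Pereira [8]; see also [10]. We include a proof.

**Lemma 2.1.** *If $A\in\mathcal C_n$, then $A'\in\mathcal C_n$ and $|a'_{ij}|\le\sqrt{a_{ii}a_{jj}}$ for all $i,j$. In particular, $\|A'\|\le{\rm tr}A$.*

*Proof.* Truncation is continuous. After replacing $A$ by $A+\varepsilon I$, we may therefore assume that the diagonal is positive. Evaluating the form at $e_i/\sqrt{a_{ii}}+e_j/\sqrt{a_{jj}}$ gives $a_{ij}\ge-\sqrt{a_{ii}a_{jj}}$. The bounds on $|a'_{ij}|$ and $\|A'\|$ follow.

For copositivity, it is enough to lower one pair of entries at a time. Let $\tilde A$ be obtained by replacing $a_{ij}$ and $a_{ji}$ with $\sqrt{a_{ii}a_{jj}}$, where $i\ne j$. The vector $v=e_i/\sqrt{a_{ii}}-e_j/\sqrt{a_{jj}}$ satisfies $v^T\tilde Av=0$. For $x\ge0$, the form of $\tilde A$ is therefore affine on the compact segment $(x+\mathbb Rv)\cap\mathbb R^n_+$. At each endpoint, coordinate $i$ or coordinate $j$ vanishes, so the forms of $A$ and $\tilde A$ agree there. Hence $x^T\tilde Ax\ge0$. $\square$

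### 2.2 The optimal ball

In (2), the matrix $A'$ is controlled by the trace of $A$, and the remainder is controlled by the sum of the entries of $A$. Together these give a sharp inequality.

**Theorem 2.2.** *Every $A\in\mathcal C_n$ satisfies*
$$\|A\|\le{\rm tr}A+\frac1{\sqrt2}\,\mathbf 1^TA\mathbf 1.\tag{3}$$
*Equality holds if and only if $A$ is a nonnegative multiple of some $E_{ij}$, or $A=hh^T$ with $\mathbf 1^Th=0$.*

*Proof.* By (2) and Lemma 2.1,
$$\|A\|\le\|A'\|+\sqrt2\sum_{i<j}\nu_{ij}\le{\rm tr}A+\frac{\mathbf 1^TA\mathbf 1-\mathbf 1^TA'\mathbf 1}{\sqrt2}.$$
Since $A'$ is copositive, $\mathbf 1^TA'\mathbf 1\ge0$, and (3) follows.

The listed matrices clearly give equality. Conversely, equality forces $\mathbf 1^TA'\mathbf 1=0$ and $\|A'\|={\rm tr}A'$. It also forces the nonzero summands of $A$ in (2) to be proportional. A nonzero $A'$ has positive trace, so at most one summand is nonzero.

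It remains to consider $A=A'$. The form of $A$ then attains its minimum over the orthant at the interior point $\mathbf 1$. Hence $A\mathbf 1=0$ and $A$ is positive semidefinite. Finally, $\|A\|={\rm tr}A$ implies that $A$ has rank at most one. $\square$

*Proof of Theorem 1.2.* Inequality (3) says that $Z_n$ is admissible for $\mathcal K$; in particular, $\mathcal K$ is pointed. The matrices $L_{ij}$ and $E_{ij}$ are contact elements, and
$$\sum_{i<j}L_{ij}=nI-J,\qquad\sum_{i<j}E_{ij}=J-I.$$
For any matrix $H$, any $t>0$ and any $m\ge2$, one has
$$I+tH=\alpha\Big(I-\frac Hm\Big)+(\alpha-1)(H-I),\qquad\alpha=\frac{m(1+t)}{m-1}>1.\tag{4}$$
The choice $H=J$, $m=n$, $t=1/\sqrt2$ shows that $Z_n$ is balanced. Since $\|Z_n\|^2=n+\sqrt2\,n+n^2/2$, Lemma 1.3 and (1) complete the proof. $\square$

**Corollary 2.3.** *(a) For $a,b\ge0$, one has ${\rm dist}[aI+bJ,\partial\mathcal D_n]=\min\{a,\sqrt2\,b\}$.*

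*(b) A matrix $B\in\mathcal S_n$ is completely positive whenever*
$${\rm tr}B+\frac1{\sqrt2}\mathbf 1^TB\mathbf 1\ \ge\ \Big[\frac{n(n+2+2\sqrt2)}2-1\Big]^{1/2}\|B\|.$$

*Proof.* (a) Let $m=\min\{a,\sqrt2b\}$. The cone $\mathcal D_n$ contains both $aI+bJ-mZ_n$ and the ball of radius $m$ around $mZ_n$. The distance is therefore at least $m$. On the other hand, the supporting hyperplanes $L_{12}^\perp$ and $E_{12}^\perp$ lie at distances $a$ and $\sqrt2b$ from $aI+bJ$.

(b) For $B\ne0$, the hypothesis says that the projection of $Z_n$ onto $\mathbb RB$ is a positive multiple of $B$ within distance $1$ of $Z_n$. That projection belongs to $\mathcal D_n$. $\square$

## 3 Copositivity relative to a cone

For a closed cone $Q\ne\{0\}$ in $\mathbb R^n$, let
$$\mathcal C_Q=\{A\in\mathcal S_n:x^TAx\ge0\text{ for all }x\in Q\},\qquad\mathcal D_Q=\mathcal C_Q^+.$$
Restricting to closed cones loses nothing, because a set and the closure of its positive multiples define the same $\mathcal C_Q$. The cone $\mathcal D_Q$ is pointed and consists of the finite sums of matrices $xx^T$ with $x\in Q$. The cone $\mathcal C_Q$ is pointed whenever $Q$ has interior points. We state results for inner balls only, since (1) converts them into results for outer balls.

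### 3.1 Elliptic cones

For a positive definite $G\in\mathcal S_{n-1}$, let $\mathcal E(G)=\{(z,t):\sqrt{z^TGz}\le t\}$.

**Proposition 3.1.** *Let $Q=\mathcal E(G)$, $\gamma={\rm tr}\,G+\sqrt{1+\|G\|^2}$ and $Z={\rm Diag}(1,\dots,1,\gamma)$. Then*
$$\pi_{\rm inc}(\mathcal D_Q)=Z/\|Z\|,\qquad\rho(\mathcal D_Q)=(n-1+\gamma^2)^{-1/2}.$$

*Proof.* Let $M$ be block diagonal with blocks $-G$ and $1$. Then $Q\cup-Q=\{x:x^TMx\ge0\}$ and $e_n^TMe_n>0$. By the S-lemma [14], $\mathcal C_Q$ consists of the matrices $P+\lambda M$ with $P$ positive semidefinite and $\lambda\ge0$.

We have $\langle M,Z\rangle=\|M\|$. Since $\gamma\ge1$, we also have $\langle P,Z\rangle\ge{\rm tr}P\ge\|P\|$. Thus $Z$ is admissible. Moreover, $Z-\gamma M$ is block diagonal with blocks $I+\gamma G$ and $0$. It is therefore a sum of matrices $hh^T$ with $h_n=0$, all of which are contact elements. So $Z$ is balanced, and Lemma 1.3 applies. $\square$

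### 3.2 Arbitrary cones

**Theorem 3.2.** *(a) Let $Q\neq\{0\}$ be a closed cone, and let $Y$ be the point of $\mathcal D_Q$ nearest to $I$. Then $\pi_{\rm inc}(\mathcal C_Q)=Y/\|Y\|$ and $\rho(\mathcal C_Q)=1/\|Y\|$.*

*(b) If $Q\in\Xi(\mathbb R^n)$ is solid, then*
$$\frac{\rho(Q)^2}{n-1+\sqrt{n-1}}\le\rho(\mathcal D_Q)\le\sqrt2\,\rho(Q)^2.$$
*The constant on the left is optimal for each $n$. The constant $\sqrt2$ is the best one independent of $n$.*

*Proof.* (a) The characterization of the projection onto a cone gives $Y-I\in\mathcal C_Q$ and $\langle Y-I,Y\rangle=0$. The first relation says that $\langle xx^T,Y\rangle\ge\|xx^T\|$ for $x\in Q$. So $Y$ is admissible for $\mathcal D_Q$. Write $Y=\sum x_kx_k^T$ with $x_k\in Q$. The second relation forces $x_k^T(Y-I)x_k=0$ for every $k$, so $Y$ is balanced. Now apply Lemma 1.3.

(b) Let $0<\varrho<\rho(Q)$, $g=\varrho^{-2}-1$ and $k=n-1$. After an orthogonal transformation, $Q$ contains the cone generated by the ball with center $e_n$ and radius $\varrho$. This cone is $\mathcal E(gI)$. By Proposition 3.1,
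$$\frac1{\rho(\mathcal D_Q)}\le\Big[k+\big(kg+\sqrt{1+kg^2}\big)^2\Big]^{1/2}\le\sqrt k+kg+1+g\sqrt k\le(k+\sqrt k)(1+g).$$
Letting $\varrho\to\rho(Q)$ proves the left inequality. For $Q=\mathcal E(gI)$ one has $\rho(Q)^2=1/(1+g)$, and $1/\rho(\mathcal D_Q)\sim(k+\sqrt k)g$ as $g\to\infty$. The constant is therefore optimal.

For the right inequality, let $w$ be the point of least norm in the convex hull of the unit vectors of $Q^+$. Write $w=\sum p_iu_i$ as a convex combination of such vectors. Since $Q^+$ is pointed, $w\ne0$. Every unit vector $u\in Q^+$ satisfies $u^Tw\ge\|w\|^2$. Thus $w/\|w\|^2$ is admissible for $Q^+$, and $\|w\|\le\rho(Q)$.

The matrices $A_{ij}=(u_iu_j^T+u_ju_i^T)/2$ belong to $\mathcal C_Q$ and have norm at least $1/\sqrt2$. Since $Z=\pi_{\rm inc}(\mathcal D_Q)/\rho(\mathcal D_Q)$ is admissible for $\mathcal C_Q$,
$$\frac{\rho(Q)^2}{\rho(\mathcal D_Q)}\ge\langle ww^T,Z\rangle=\sum_{i,j}p_ip_j\langle A_{ij},Z\rangle\ge\frac1{\sqrt2}.$$
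Finally, $\rho(\mathbb R^n_+)^2=1/n$, and $n\rho(\mathcal D_n)\to\sqrt2$ by Theorem 1.2. $\square$

### 3.3 Symmetric cones

Let $Q$ be an irreducible symmetric cone of rank $r\ge2$, that is, the cone of squares of a simple Euclidean Jordan algebra $(V,\circ)$ of rank $r$. Let $e$ be the unit of $V$. We equip $V$ with the trace inner product and identify it isometrically with $\mathbb R^n$. The following facts are taken from [2, Chapters III and IV].

- **(J1)** Each $x\in V$ can be written as $\sum\lambda_jc_j$ for some Jordan frame $c_1,\dots,c_r$. The $c_j$ are orthonormal idempotents with sum $e$, and $x\in Q$ if and only if all $\lambda_j\ge0$. In particular, $\|x\|\le e^Tx$ on $Q$.
- **(J2)** Given a frame, $V$ is the orthogonal sum of the lines $\mathbb Rc_j$ and the spaces $V_{ij}=\{z:c_i\circ z=c_j\circ z=z/2\}$, $i<j$. These spaces have a common dimension $d\ge1$, so $n=r+dr(r-1)/2$. If $i,j,k$ are distinct, $z\in V_{ij}$ and $z'\in V_{ik}$, then
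$$c_k\circ z=0,\quad z^2=\tfrac12\|z\|^2(c_i+c_j),\quad z\circ z'\in V_{jk},\quad\|z\circ z'\|^2=\tfrac18\|z\|^2\|z'\|^2.$$
- **(J3)** For every $w\in V$, the map $P(w)x=2w\circ(w\circ x)-w^2\circ x$ sends $Q$ into $Q$. The map $P(c_i+c_j)$ is the orthogonal projector onto $\mathbb Rc_i\oplus\mathbb Rc_j\oplus V_{ij}$.

Put $\Sigma=I+\frac d2ee^T$. Two lemmas prepare the theorem of this subsection.

**Lemma 3.3.** *For each Jordan frame there is a finite decomposition $\Sigma=\sum_kx_kx_k^T$ such that $x_k\in Q$, $\|x_k\|=e^Tx_k$, and $c_1,\dots,c_r$ occur among the $x_k$.*

*Proof.* For $j=2,\dots,r$, choose $z_j$ independently and uniformly on the sphere of radius $\sqrt2$ in $V_{1j}$. Let $z=\sum z_j$ and $x=P(c_1+z)c_1\in Q$. Using $c_1\circ z=z/2$ and (J2), one gets
$$x=c_1+z+z^2-z^2\circ c_1=e+\sum_{j\ge2}z_j+\sum_{2\le j<k}2z_j\circ z_k.$$
For fixed $z_j$, the map $z_k\mapsto2z_j\circ z_k$ is an isometry of $V_{1k}$ onto $V_{jk}$. So the component of $x$ in each space $V_{ij}$ is uniform on the sphere of radius $\sqrt2$. In particular,
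$$\|x\|^2=r+r(r-1)=(e^Tx)^2.$$
The sign changes $z_j\mapsto-z_j$ show that distinct components are uncorrelated. Hence $\mathbb E[xx^T]=ee^T+\frac2d\Pi$, where $\Pi$ is the orthogonal projector onto $\bigoplus_{i<j}V_{ij}$. It follows that
$$\Sigma=\sum_jc_jc_j^T+\frac d2\,\mathbb E[xx^T].$$
The values of $xx^T$ form a compact set, so their expectation is a finite convex combination of them. $\square$

**Lemma 3.4.** *Let $A\in\mathcal C_Q$, $s=e^TAe$ and $\tau=\langle A,\Sigma\rangle$. Then $s,\tau\ge0$ and*
$$\|Ae\|\le\frac\tau2+\frac s{\sqrt2},\tag{5}$$
$$\|Ax\|\le e^TAx+(\sqrt\tau+\sqrt s)\sqrt{x^TAx}\quad\text{for all }x\in Q.\tag{6}$$

*Proof.* We have $s\ge0$ because $e\in Q$. By Lemma 3.3, every Jordan frame satisfies
$$0\le\sum_jc_j^TAc_j\le\tau.\tag{7}$$

To prove (5), take a frame associated with $Ae$ as in (J1). The matrix $G=(c_i^TAc_j)_{i,j=1}^r$ is copositive, with $\|G\mathbf 1\|=\|Ae\|$ and $\mathbf 1^TG\mathbf 1=s$. Let $G'$ be its truncation and $s'=\mathbf 1^TG'\mathbf 1\ge0$. Lemma 2.1 and (7) give $\|G'\|\le\tau$.

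For every unit vector $v\in\mathbb R^r$ we have $\mathbf 1-v\ge0$, so
$$0\le(\mathbf 1-v)^TG'(\mathbf 1-v)\le s'-2v^TG'\mathbf 1+\tau.$$
Thus $\|G'\mathbf 1\|\le(s'+\tau)/2$. By (2), $\|(G-G')\mathbf 1\|\le(s-s')/\sqrt2$. Adding these bounds gives (5).

To prove (6), write $Ax=\sum_{j=1}^ry_jc_j$ as in (J1), and put $c_0=x$. Now let $G=(c_i^TAc_j)_{i,j=0}^r$. This matrix is copositive, with $g_{00}=x^TAx$ and $g_{0j}=y_j$. Put $y_j'=g'_{0j}\le y_j$. Lemma 2.1 and (7) give $\|y'\|\le\sqrt{g_{00}\tau}$.

Evaluate the form of $G'$ at $(\lambda,1,\dots,1)$. Since $G'\le G$ entrywise,
$$\lambda^2g_{00}+2\lambda\sum_jy'_j+s\ge0\quad\text{for all }\lambda>0.$$
Hence $\sum_jy'_j\ge-\sqrt{g_{00}s}$. As $\sum_j y_j=e^TAx$, we conclude that
$$\|Ax\|=\|y\|\le\|y'\|+\sum_j(y_j-y'_j)\le\sqrt{g_{00}\tau}+e^TAx+\sqrt{g_{00}s}.\qquad\square$$

We shall sum (6) over a decomposition of $\Sigma$. This step adapts the averaging over pure states used in a proof of the Gurvits–Barnum theorem (cf. [1]). There $A$ maps $Q$ into $Q$, so the last term of (6) is not needed.

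**Theorem 3.5.** *Let $Q$ be an irreducible symmetric cone of rank $r\ge2$, with $n$ and $d$ as above.*

*(a) One has*
$$\pi_{\rm inc}(\mathcal C_Q)=\frac{\Sigma}{\|\Sigma\|},\qquad\rho(\mathcal C_Q)=\sqrt{\frac{d+2}{r(dr+2)}}.$$

*(b) Let $t=(d+\sqrt{d+2})/2$ and $\zeta=\sqrt{n-1+(1+tr)^2}$. Then*
$$\frac1{2\zeta}\le\rho(\mathcal D_Q)\le\frac1\zeta,$$
*with equality on the right if $r=2$.*

*Proof.* (a) By (J1), $x^T\Sigma x\ge(1+d/2)\|x\|^2$ on $Q$, with equality when $\|x\|=e^Tx$. So $\Sigma/(1+d/2)$ is admissible for $\mathcal D_Q$, and it is balanced by Lemma 3.3. It remains to apply Lemma 1.3 with
$$\|\Sigma\|^2=n-1+(1+dr/2)^2=r(1+d/2)(1+dr/2).$$

(b) Let $Z=I+tee^T$, so that $\|Z\|=\zeta$. We first show that $Z$ is balanced for $\mathcal C_Q$. Each $hh^T$ with $e^Th=0$ is a contact element, and $I-ee^T/r$ is a sum of such matrices.

Next, fix a frame and put
$$N_{ij}=(c_i+c_j)(c_i+c_j)^T-P(c_i+c_j).$$
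For $x\in Q$, the vector $y=P(c_i+c_j)x$ lies in $Q$, so $x^TN_{ij}x=(e^Ty)^2-\|y\|^2\ge0$. Thus $N_{ij}\in\mathcal C_Q$. Its nonzero eigenvalues are $1$, once, and $-1$, with multiplicity $d+1$. Since $e^TN_{ij}e=2$,
$$\langle N_{ij},Z\rangle=-d+2t=\sqrt{d+2}=\|N_{ij}\|.$$
So the $N_{ij}$ are contact elements. By (J2), their sum over $i<j$ is $ee^T-I$. Identity (4) with $H=ee^T$ and $m=r$ shows that $Z$ is balanced. This gives the upper bound.

For the lower bound, we show that $2Z$ is admissible. Let $A,s,\tau$ be as in Lemma 3.4, and write $\Sigma=\sum x_kx_k^T$ with $x_k\in Q$. Then
$$\sum_k\|Ax_k\|^2=\|A\|^2+\tfrac d2\|Ae\|^2,\qquad\sum_k(e^TAx_k)^2=\|Ae\|^2+\tfrac d2s^2,\qquad\sum_kx_k^TAx_k=\tau.$$
Apply (6) to each $x_k$, and then use Minkowski's inequality and (5):
$$\begin{aligned}
\|A\|&\le\big(\|Ae\|^2+\tfrac d2s^2\big)^{1/2}+\tau+\sqrt{\tau s}\\
&\le\frac\tau2+s\sqrt{\frac{d+1}2}+\tau+\frac{\tau+s}2\\
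&\le2\tau+s\sqrt{d+2}\;=\;\langle A,2Z\rangle.
\end{aligned}$$
The last inequality holds because $\frac12+\sqrt{(d+1)/2}\le\sqrt{3(d+2)/4}$, by Cauchy–Schwarz.

If $r=2$, then $Q$ is isometric to $\mathcal E(I)$, $n=d+2$, and $1+2t=n-1+\sqrt n$. Proposition 3.1 then gives $\rho(\mathcal D_Q)=1/\zeta$. $\square$

**Example 3.6.** Let $Q$ be the cone of real positive semidefinite matrices of order $m\ge2$, so that $r=m$ and $d=1$. Then $\rho(\mathcal C_Q)=\sqrt{3/(m(m+2))}$, and $\rho(\mathcal D_Q)$ has exact order $1/m$.

## 4 Rearrangement cones

Let $K_{p,n}$ be the cone of vectors in $\mathbb R^n$ whose $p$ smallest components have nonnegative sum; see [9] for the polyhedral structure of these cones. Let $\mathcal K_{p,n}$ be the cone of symmetric matrices whose eigenvalue vector lies in $K_{p,n}$. Their circumradii are computed in [6] for $p=1$ and $p=n-1$.

**Proposition 4.1.** *For $1\le p\le n-1$,*
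$$\mu(K_{p,n})=\mu(\mathcal K_{p,n})=\begin{cases}\sqrt{1-\dfrac1n}&\text{if }p\le n/2,\\[3mm]\sqrt{1-\dfrac{(n-p)^2}{n(p^2-2p+n)}}&\text{if }p\ge n/2.\end{cases}$$

*Proof.* A spectral cone and its cone of eigenvalue vectors have the same circumradius [6, Theorem 3.3]. So it suffices to treat $K=K_{p,n}$.

The vectors $e_i$ and $g_i=\mathbf 1-pe_i$ belong to $K$. We check that they generate it. Let $x\in K$, and assume by symmetry that $x_1\le\dots\le x_n$. The numbers $\lambda_i=(x_p-x_i)/p$, for $i\le p$, are nonnegative, and
$$x=\sum_{i\le p}\lambda_ig_i+\frac{x_1+\dots+x_p}{p}\,\mathbf 1+\sum_{i>p}(x_i-x_p)e_i.$$

By [6, Corollary 2.20], $\pi_{\rm circ}(K)=\mathbf 1/\sqrt n$. In view of (1), $\rho(K^+)$ is the least cosine between $\mathbf 1$ and a generator of $K$:
$$\rho(K^+)=\frac1{\sqrt n}\min\Big\{1,\frac{n-p}{\sqrt{p^2-2p+n}}\Big\}.$$
The identity $(n-p)^2-(p^2-2p+n)=(n-1)(n-2p)$ determines which term is smaller. $\square$

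## 5 By way of summary

Table 1 lists the circumcenters and circumradii obtained above. Its first three rows contain the four entries left unknown in [6, Table 2].

| Cone | Direction of $\pi_{\rm circ}$ | $1-\mu^2$ |
|---|---|---|
| $\mathcal C_n$ | $I+J/\sqrt2$ | $\dfrac2{n(n+2+2\sqrt2)}$ |
| $K_{p,n}$ | $\mathbf 1$ (from [6]) | $\dfrac1n\min\Big\{1,\dfrac{(n-p)^2}{p^2-2p+n}\Big\}$ |
| $\mathcal K_{p,n}$ | $I$ (from [6]) | as for $K_{p,n}$ |
| $\mathcal C_{\mathcal E(G)}$ | ${\rm Diag}(1,\dots,1,\gamma)$ | $1/(n-1+\gamma^2)$ |
| $\mathcal D_Q$, with $Q$ as in Theorem 3.5 | $I+\frac d2ee^T$ | $\dfrac{d+2}{r(dr+2)}$ |
| $\mathcal C_Q$, with $Q$ as in Theorem 3.5 and $r\ge3$ | not determined | between $1/(4\zeta^2)$ and $1/\zeta^2$ |

Table 1: Circumcenters and circumradii.

The last row is not exact. The upper bound $1/\zeta$ of Theorem 3.5(b) is attained in rank two. For $d=0$ and $r=n$, the same expression gives the value of $\rho(\mathcal D_n)$ in Theorem 1.2. We do not know whether it is attained for irreducible symmetric cones of rank at least three.
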